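# Minimax Count-Regret for Capturing Events in Poisson Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive sensing of a Poisson process whose intensity lies in a reproducing kernel Hilbert space (RKHS). Mutný and Krause (2021) bound the count-regret by order $\gamma_T\sqrt T$, where $\gamma_T$ is an information gain, whether event locations (*count-record* feedback) or only counts (*histogram* feedback) are observed. We show that the two models have different minimax rates and determine both. In terms of the Mercer eigenvalues $\mu_j$, they are
$$\inf_N\{\sqrt{NT}+T\sqrt{\mu_{N+1}}\}\qquad\text{and}\qquad \inf_N\{N\sqrt T+T\sqrt{\mu_{N+1}}\}.$$
The upper bounds hold for every bounded kernel. They have no logarithmic factor for fixed costs of bounded ratio, and lose at most one for arbitrary adaptive costs. The lower bounds match up to constants for a class that includes the Matérn and squared exponential kernels. For Matérn kernels, the count-record rate is polynomially smaller than the $\sqrt{T\gamma_T}$ rate of optimal kernel bandit algorithms.

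## 1. Introduction

A sensor that watches part of a domain must learn where events are frequent while it tries to capture them. Mutný and Krause (2021) model the events as a Poisson process with an RKHS intensity and propose the optimistic algorithm CAPTURE-UCB. Their Theorem 2 gives regret of order $m\sqrt T\log T$ for kernels of rank $m$, and they outline a truncation argument giving $\gamma_T\sqrt T$ for general kernels.

As an example, consider a ranger who chooses each night which part of a forest to monitor for animal calls. Some equipment locates every call, while cheaper equipment reports only the nightly total. The existing bounds have the same order in both cases. We show that for an $N$-dimensional intensity, locations reduce the worst-case regret by a factor $\sqrt N$, and we identify the right $N$ for each kernel and horizon.

## 2. Background

Let $\mathcal D\subset\mathbb R^d$ be compact, with Lebesgue measure normalized so that $|\mathcal D|=1$. Each round has unit duration. We write $f(A)=\int_Af$, and $\|\cdot\|_p$ for the norm of $L^p(\mathcal D)$.

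### 2.1. Sensing Problem: Capturing Events

**Actions and costs.** In round $t$ the learner is shown a finite nonempty family $\mathcal A_t$ of Borel regions with costs $w_t(A)>0$, and picks $A_t\in\mathcal A_t$. Families and costs may depend on the past. This includes *one-off* costs, where a sensed region is withdrawn.

**Feedback models.** Given the past and $A_t$, the captured events $X_t$ form a Poisson process on $A_t$ with unknown intensity $\lambda$. Count-record feedback reveals $X_t$. Histogram feedback reveals only $y_t=|X_t|$.

**Count-regret.** As in Mutný and Krause (2021),
$$R_T=\sum_{t=1}^T\Big(w_t(A_t)\max_{A\in\mathcal A_t}\frac{\lambda(A)}{w_t(A)}-\lambda(A_t)\Big).$$

**Challenges.** The usual analysis of optimism pays for the complexity of the kernel twice, in the confidence radius and in the sum of the widths. Elimination over $K$ regions replaces one payment by $\log K$, which can be as large as the number of cells from which regions are built. We need to avoid both products.

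### 2.2. Contributions

For $2\le K\le\infty$, put $\ell=\log_2K$ and define
$$\Psi_C(T,K)=\inf_{N\ge1}\Big\{\sqrt{T\min(N,\ell)}+T\sqrt{\mu_{N+1}}\Big\},$$
$$\Psi_H(T,K)=\inf_{N\ge1}\Big\{\sqrt{TN\min(N,\ell)}+T\sqrt{\mu_{N+1}}\Big\}.$$
We write $\Psi$ for $\Psi_C$ under count-record feedback and for $\Psi_H$ under histogram feedback.

**1)** For $K$ fixed regions with costs of bounded ratio, we obtain expected regret $O(\Psi(T,K))$ (Theorem 1).

**2)** For arbitrary adaptive families and costs, optimism attains $\Psi(T,\infty)$ up to one logarithm, with high probability and at all times (Theorem 2).

**3)** We prove matching lower bounds for $\Psi_C(T,K)$ at every $K$, and for $\Psi_H(T,\infty)$. For $K\ge T$, the rate $\Psi_H(T,K)$ is tight within $\sqrt{\log T}$ (Theorem 3).

## 3. Modeling and Algorithmic Protocol

**Assumption 1.** *The kernel $k$ is measurable, $k(x,x)\le1$, and its RKHS $\mathcal H_k$ is separable. For a known $u$, the intensity belongs to $\mathcal F=\{f\in\mathcal H_k:f\ge0,\ \|f\|_k\le u\}$.*

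In particular $0\le\lambda\le u$. We need neither finite rank nor a positive lower bound on $\lambda$. Other volumes, durations and kernel scales can be absorbed into $u$. In Lemmas 1–3 and Theorems 1–2, constants $C$ depend only on $u$.

**Spectrum.** Let $\phi(x)=k(x,\cdot)$ and $\varphi_A=\int_A\phi$, so that $f(A)=\langle f,\varphi_A\rangle$ and $\|\varphi_A\|_k\le1$. The operator $\Sigma=\int\phi\otimes\phi$ satisfies $\langle f,\Sigma f\rangle=\|f\|_2^2$ and $\operatorname{tr}\Sigma\le1$. Its nonzero eigenvalues are the Mercer eigenvalues $\mu_1\ge\mu_2\ge\cdots$, which we pad with zeros.

Let $P_N$ project onto the first $N$ eigenvectors, or onto all of them if there are fewer. Then
$$\|f-P_Nf\|_2^2\le\mu_{N+1}\|f\|_k^2,\qquad \|(I-P_N)\varphi_A\|_k^2\le\mu_{N+1}.\tag{1}$$
The second inequality follows from the first, since $\langle f,(I-P_N)\varphi_A\rangle=\int_A(f-P_Nf)$.

**Algorithm 1 (fixed family and costs).** Scale the costs so that $\min w=1$, and set $\hat v_0=0$. For $j=0,1,\dots$:

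1. Put $n_j=2^j$, $\varepsilon_j=\Psi(n_j,K)/n_j$ and $G_j(A)=\max_B\hat v_j(B)-\hat v_j(A)$.
2. Sense $n_j$ regions drawn independently from the design that Lemma 1 gives for $(n_j,G_j,\varepsilon_j)$.
3. Set $\hat v_{j+1}(A)=\hat\lambda(A)/w(A)$, using the estimates of Lemma 1.

**Algorithm 2 (arbitrary families and costs).** In round $t$, sense a region maximizing $(\hat\lambda_t(A)+b_t(A))/w_t(A)$, with the estimates $\hat\lambda_t$ and widths $b_t$ of Section 5.

**Organization.** Sections 4 and 5 supply the estimates for the two algorithms. Section 6 states the regret bounds, and Section 7 evaluates them for common kernels. The proofs are in the Appendix.

## 4. Estimators

Algorithm 1 needs a sampling distribution with small estimated regret that still lets it evaluate every region. Regions that appear poor may be evaluated less accurately.

**Lemma 1.** *Let $\mathcal A$ have at most $K<\infty$ regions. Let $n\ge1$, $\varepsilon>0$, and let $G:\mathcal A\to[0,\infty)$ have minimum zero. There is a distribution $\pi$ on $\mathcal A$ with $\mathbb E_\pi G\le\varepsilon$ such that $n$ independent rounds drawn from $\pi$ yield estimates satisfying*
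$$|\hat\lambda(A)-\lambda(A)|\le Z\sqrt{1+G(A)/\varepsilon}\quad\text{for all }A\in\mathcal A,$$
*where the random variable $Z$ obeys $\mathbb EZ^2\le C\,\Psi(n,K)^2/n^2$.*

The design maximizes a concave function. The estimates are empirical means or medians of means. Only a second moment of $Z$ is needed, which is why Theorem 1 has no logarithm of $T$.

## 5. Confidence Sets

Fix a horizon $T$ and $\delta\in(0,1)$. The regions may be chosen adaptively.

### 5.1. Count-record Feedback

Define the *exposure* $e_t(x)=\sum_{s<t}\mathbf 1_{A_s}(x)$, and let
$$\Gamma_T=\min_{N\ge1}\Big\{\sum_{j\le N}\log(2+T\mu_j)+T\mu_{N+1}\Big\}.$$

**Lemma 2.** *There are estimates $\hat\lambda_t$ and a known $\beta\le C(\Gamma_T+\log(1/\delta))$ such that, with probability at least $1-\delta$, for all $t\le T$ and all Borel sets $A$,*
$$|\hat\lambda_t(A)-\lambda(A)|\le b_t(A):=\Big(\beta\int_A\frac{dx}{1+e_t(x)}\Big)^{1/2}.$$

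The kernel enters this width only through $\beta$. Along any sequence of sensed regions, the integrals sum to at most $1+\log T$.

### 5.2. Histogram Feedback

Let
$$V_t=\rho I+2u\sum_{s<t}\varphi_{A_s}\otimes\varphi_{A_s},\qquad \hat\lambda_t=2uV_t^{-1}\sum_{s<t}y_s\varphi_{A_s}.$$
Call $\rho$ *admissible* if $\rho\ge\max(8,2u)$ and $\rho\ge\log\det(V_{T+1}/\rho)+\log(2/\delta)$ for every sequence of regions that can be sensed.

**Lemma 3.** *For admissible $\rho$, with probability at least $1-\delta$, for all $t\le T$ and all Borel sets $A$,*
$$|\hat\lambda_t(A)-\lambda(A)|\le b_t(A):=6u\sqrt\rho\,\|\varphi_A\|_{V_t^{-1}}.$$
*For every $N\ge1$, an admissible value is*
$$\rho=8+2u+\log(2/\delta)+N\log(1+T)+\sqrt{2uT\mu_{N+1}}.\tag{2}$$

## 6. Regret Analysis

### 6.1. Information Gain

Let $\bar\gamma_T=\sum_j\log(1+T\mu_j)$ be the information gain of the uniform design. Taking $N=\max(1,\#\{j:T\mu_j\ge1\})$ gives $\Gamma_T\lesssim1+\bar\gamma_T$ and
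$$\Psi_C(T,K)\lesssim\sqrt{T\min\{1+\bar\gamma_T,\ \log K\}}.$$
Thus with count-record feedback, the product of information gain and $\log K$ in elimination bounds becomes a minimum. The best $N$ can be much smaller than this choice.

### 6.2. Regret Bounds

**Theorem 1.** *Under Assumption 1, suppose that a family of at most $K$ regions and its costs are fixed, with $\max w/\min w\le\kappa$. In either feedback model, Algorithm 1 satisfies*
$$\mathbb ER_T\le C\kappa\,\Psi(T,K)\qquad\text{for all }T\ge1.$$

Costs with a setup fee, $w(A)=|A|+c$, have $\kappa\le1+1/c$. The next result places no restriction on the costs.

**Theorem 2.** *Under Assumption 1, let the families and costs be arbitrary. Put $L=\log(eT)$ and $\iota=\log(2L/\delta)$. With probability at least $1-\delta$, Algorithm 2 with doubling restarts satisfies, simultaneously for all $T$,*
$$R_T\le\begin{cases}C\sqrt{TL(\Gamma_T+\iota)}&\text{with count-record feedback},\\[2pt] C\inf_{N\ge1}\{\sqrt T(NL+\iota)+T\sqrt{\mu_{N+1}}\}&\text{with histogram feedback}.\end{cases}$$
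*If $\delta\ge1/T$, both bounds are at most $CL\,\Psi(T,\infty)$.*

### 6.3. Lower Bounds

The lower bounds require that $\mathcal H_k$ contain enough functions that are not concentrated on tiny sets.

**Assumption 2.** *All $\mu_j$ are positive, and $\mathcal H_k$ contains a function with positive infimum. There is an integer $M$ such that, for every $N$, some $N$-dimensional subspace of $\mathcal H_k$ consists of functions satisfying*
$$\|f\|_2\le M\|f\|_1,\qquad \mu_{MN}\|f\|_k^2\le M\|f\|_2^2.$$

Define
$$R^*(T,K)=\sup_{\mathcal A}\ \inf_{\text{algorithms}}\ \sup_{\lambda\in\mathcal F}\mathbb ER_T,$$
where $\mathcal A$ ranges over fixed finite families of at most $K$ regions, each of volume $1/2$ and unit cost. Since the volumes are equal, the lower bounds apply to every cost that depends only on volume.

**Theorem 3.** *Under Assumptions 1 and 2, for all $T\ge2$ and $2\le K\le\infty$,*
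$$R^*_C(T,K)\asymp\Psi_C(T,K),\qquad R^*_H(T,\infty)\asymp\Psi_H(T,\infty).$$
*If $K\ge T$, then also $R_H^*(T,K)\gtrsim\Psi_H(T,K)/\sqrt{\log T}$. The constants depend only on $k$, $\mathcal D$ and $u$.*

### 6.4. Refinement Problem: Count-record

Mutný and Krause (2021) bin the events and ask how the partition affects regret. Our count-record upper bounds hold uniformly over all finite partitions for which the regions are unions of cells, even if only the cell counts are kept.

To see this, scatter the events of each cell uniformly within that cell. The result is a Poisson process whose intensity $\bar\lambda$ is the cell average of $\lambda$, and $\bar\lambda(A)=\lambda(A)$ for every region. It satisfies Assumption 1 for the kernel of the cell-averaged features $\bar\phi$. Jensen's inequality gives $\int\bar\phi\otimes\bar\phi\preceq\Sigma$, so no eigenvalue increases. Refining the partition therefore costs nothing in these bounds.

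## 7. Applications

**Proposition 1.** *Assumption 2 holds for the Matérn and squared exponential kernels on $[0,1]^d$. It also holds whenever all $\mu_j>0$, the $L^2$-normalized eigenfunctions are uniformly bounded, and $\mathcal H_k$ contains a function with positive infimum.*

Write $\Lambda=\log T/\log\log T$. The first two rows below omit logarithmic factors and use the standard orders of $\gamma_T$ (Janz et al., 2026). The last two rows hold for any number of regions. Their Matérn and squared exponential entries are minimax up to constants.

| Bound | Rank $m$ | Matérn-$\nu$ | Squared exponential |
|---|---|---|---|
| Mutný and Krause, $\gamma_T\sqrt T$ | $m\sqrt T$ | $T^{\frac12+\frac d{2\nu+d}}$ | $\Lambda^d\sqrt T$ |
| Elimination, $\sqrt{T\gamma_T\log K}$ | $\sqrt{mT\log K}$ | $T^{\frac12+\frac d{4\nu+2d}}\sqrt{\log K}$ | $\sqrt{\Lambda^dT\log K}$ |
| Theorem 1, histogram | $m\sqrt T$ | $T^{\frac12+\frac d{2\nu+3d}}$ | $\Lambda^d\sqrt T$ |
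| Theorem 1, count-record | $\sqrt{mT}$ | $T^{\frac12+\frac d{4\nu+4d}}$ | $\sqrt{\Lambda^dT}$ |

With $K$ regions and a Matérn kernel, Theorem 1 also gives histogram regret $O(T^{\frac12+\frac d{4\nu+4d}}\sqrt{\log K})$. It therefore improves the Matérn exponent of the second row in both feedback models.

## 8. Related Work

**Adaptive sensing.** The problem is that of Mutný and Krause (2021), who later proposed posterior sampling methods for it (Mutný and Krause, 2022). Grant et al. (2019) obtain Bayesian regret $\tilde O(T^{2/3})$ in a related model with additive costs and no RKHS structure.

**Confidence sets.** Dimension-free Bernstein-type inequalities are due to Akhavan et al. (2025), Metelli et al. (2025), Martinez-Taboada et al. (2025) and Janz (2026). The last covers marked point processes. We therefore do not claim the removal of the finite-rank assumption as new in itself. In the usual optimistic analysis, these inequalities still lead to $\gamma_T\sqrt T$.

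Lemma 3 adapts the truncated Gaussian mixture of Faury et al. (2020), and Lemma 2 follows the least-squares argument of Russo and Van Roy (2013). Growing regularization was used by Whitehouse et al. (2023), whose Matérn rate for point queries is $\tilde O(T^{\frac12+\frac d{2\nu+2d}})$.

**Kernel bandits.** Elimination attains $\tilde O(\sqrt{T\gamma_T\log K})$ (Valko et al., 2013; Camilleri et al., 2021). Our robust histogram estimator follows the latter paper. Ma and Scarlett (2026) prove a general $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound for point queries. It does not apply here, because a narrow peak contributes little to an integral.

**Semi-bandits and coverage.** The closest work to our count-record design is Qin and Zhang (2026), who use a log-barrier on inclusion probabilities for finite semi-bandits with general function approximation. Our design is its continuum analogue. Logarithmic dependence on the number of policies through importance weighting is also known for semi-bandits (Krishnamurthy et al., 2016).

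The epoch scheme follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022), and the log-determinant design follows Foster et al. (2020). The exposure argument is a form of the coverability argument of Xie et al. (2023). The lower bound uses the standard multitask construction (Audibert et al., 2014).

Our contribution is the spectral upper bounds for Poisson sensing, the embedding of hard instances into regions for general kernels, and the resulting sharp separation of the feedback models.

## 9. Future Work and Conclusion

**Future work.** For histogram feedback with an intermediate number of regions, a gap of $\sqrt{\log T}$ remains, and Theorem 3 gives no histogram lower bound for $K<T$. We do not know whether $\kappa$ can be removed from Theorem 1. Our rates are worst-case over families and, unlike the bound of Mutný and Krause, do not track the variances of small regions. The estimator of Lemma 2 searches a net and is not computationally efficient.

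**Conclusion.** For the kernels of Assumption 2, the Mercer spectrum determines the minimax count-regret up to constants in both feedback models. Observing locations replaces $N$ by $\sqrt N$ in the trade-off between estimation and approximation.

## Appendix A. Estimators: Proof of Lemma 1

Fix $N\ge1$, to be chosen in Step 5, and put $\bar u=u+u^2$.

**Step 1: the design.** For count-record feedback, define
$$p=\sum_A\pi(A)\mathbf 1_A,\qquad F(\pi)=\int_{\bigcup\mathcal A}\log p,\qquad c(A)=\int_A\frac1p.$$
For histogram feedback, put $\alpha=\mu_{N+1}/N+1/n$ and $V=\mathbb E_\pi\,\varphi_A\otimes\varphi_A$, and define
$$W=V+\alpha I,\qquad F(\pi)=\frac{\log\det(W/\alpha)}{2N},\qquad c(A)=\frac{\|\varphi_A\|^2_{W^{-1}}}{2N}.$$

In both cases $\partial F/\partial\pi(A)=c(A)$ wherever $F$ is finite. In the first case, $F$ is a finite sum over the atoms generated by $\mathcal A$, and $\mathbb E_\pi c=|\bigcup\mathcal A|\le1$. In the second, $W^{-1}V\preceq I$ and $W^{-1}V\preceq V/\alpha$. Splitting the trace along $P_N$ and using (1),
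$$\operatorname{tr}(W^{-1}V)\le N+\mu_{N+1}/\alpha\le2N,$$
so again $\mathbb E_\pi c\le1$.

Let $\pi$ maximize $\varepsilon F(\pi)-\mathbb E_\pi G$. This function is upper semicontinuous and finite at the uniform distribution, so a maximizer exists and has finite $F$. Differentiating toward the point mass at $A$ gives
$$\varepsilon c(A)-G(A)\le\varepsilon-\mathbb E_\pi G.$$
Hence $c(A)\le1+G(A)/\varepsilon$. Taking $A$ with $G(A)=0$ gives $\mathbb E_\pi G\le\varepsilon$. It remains to obtain errors of at most $Z\sqrt{c(A)}$.

**Step 2: medians of means.** Suppose that for each region $A$ we have $n$ i.i.d. observations of variance at most $\sigma_A^2$, where $n\ge b:=\lceil\ell\rceil+3$. Note that $4\le b\le5\ell$. Take the median of $b$ block means of size $\lfloor n/b\rfloor$.

By Chebyshev's inequality, a block mean deviates from its expectation by more than $z\sigma_A\sqrt{2b/n}$ with probability at most $z^{-2}$. The median does so only if at least half the blocks do. For $z\ge4$, this happens for some region with probability at most $K2^bz^{-b}\le(4/z)^4$. Integrating this tail,
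$$\mathbb E\max_A\frac{(\text{deviation for }A)^2}{\sigma_A^2}\le\frac{64b}n\le\frac{320\,\ell}n.\tag{3}$$
Regions with $\sigma_A=0$ have zero deviation and can be omitted.

**Step 3: count-record estimates.** In one round with region $B\sim\pi$, the statistic $Y(h)=\sum_{x\in X}h(x)$ satisfies
$$\mathbb EY(h)=\int ph\lambda,\qquad \mathbb EY(h)^2=\mathbb E\Big[\int_Bh^2\lambda+\Big(\int_Bh\lambda\Big)^2\Big]\le\bar u\int ph^2.$$

(i) Choose an $L^2(p\,dx)$-orthonormal basis $(h_i)$ of the image of $\operatorname{range}P_N$ in that space. It has at most $N$ elements. Let $\hat\lambda=\sum_i\bar Y(h_i)h_i$, where the bar denotes the average over the $n$ rounds, and let $Z^2=\int p(\hat\lambda-\lambda)^2$. The mean of $\hat\lambda$ is the $L^2(p\,dx)$-projection of $\lambda$. Since $p\le1$, (1) gives
$$\mathbb EZ^2\le\bar uN/n+u^2\mu_{N+1}.$$
By Cauchy–Schwarz, the error on $A$ is at most $Z\sqrt{c(A)}$.

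(ii) The statistic $Y(\mathbf 1_A/p)$ has mean $\lambda(A)$ and variance at most $\bar u\,c(A)$. If $n\ge b$, medians of means give $\mathbb EZ^2\le C\ell/n$ by (3).

**Step 4: histogram estimates.** For a round with region $B$ and count $y$, put $Y=yW^{-1}\varphi_B$. Then $\mathbb EY=\lambda-\alpha W^{-1}\lambda$, so $\|\mathbb EY-\lambda\|_W^2\le u^2\alpha$. Since $\mathbb E[y^2\mid B]\le\bar u$,
$$\mathbb E\|Y\|_W^2\le2N\bar u,\qquad \mathbb E\langle\varphi_A,Y\rangle^2\le\bar u\langle\varphi_A,W^{-1}VW^{-1}\varphi_A\rangle\le2N\bar u\,c(A).$$

(i) Take $\hat\lambda=\bar Y$ and $Z^2=2N\|\bar Y-\lambda\|_W^2$. The error on $A$ is at most $Z\sqrt{c(A)}$, and $\mathbb EZ^2\le C(\mu_{N+1}+N^2/n)$.

(ii) If $n\ge b$, take medians of means of $\langle\varphi_A,Y\rangle$. The bias is at most $u\sqrt{2N\alpha\,c(A)}$. Together with (3), this gives $\mathbb EZ^2\le C(\mu_{N+1}+N\ell/n)$.

**Step 5: the choice of $N$.** Let $N$ attain $\Psi(n,K)$ within a factor of two. Use (i) if $N\le\ell$. Use (ii) if $N>\ell$ and $n\ge b$. In the remaining case, $\Psi(n,K)/n\ge\frac12\sqrt{\ell/n}\ge1/(2\sqrt5)$, so the design and estimator (i) for $N=1$ suffice. ∎

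## Appendix B. Confidence Sets

For $|h|\le1$, the Poisson Laplace functional and the inequality $e^z-1-z\le z^2$ on $[-1,1]$ give, conditionally on the past and $A_t$,
$$\mathbb E\exp\Big(\sum_{x\in X_t}h(x)-\int_{A_t}h\lambda\Big)\le\exp\Big(u\int_{A_t}h^2\Big).\tag{4}$$
We also use Ville's inequality: a nonnegative supermartingale starting at most at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

### B.1. Proof of Lemma 2

**A net.** Let $N$ attain $\Gamma_T$ and put $r=u/\sqrt T$. Take a maximal $\mathcal G\subset\mathcal F$ whose images under $P_N$ are pairwise more than $r$ apart in $L^2$.

In $L^2$ coordinates, these images lie in an ellipsoid of $\mathbb R^N$ with semi-axes $u\sqrt{\mu_j}$. The balls of radius $r/2$ around them are disjoint and lie in the ellipsoid with squared semi-axes $2(u^2\mu_j+r^2/4)$. Comparing volumes,
$$\log|\mathcal G|\le\tfrac12\sum_{j\le N}\log(2+8T\mu_j)\le\tfrac32\Gamma_T.$$
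By maximality and (1), some $g^*\in\mathcal G$ satisfies $\|g^*-\lambda\|_2\le\eta:=r+2u\sqrt{\mu_{N+1}}$.

**Least squares.** Let $\hat\lambda_t$ minimize over $\mathcal G$ the contrast
$$Q_t(g)=\sum_{s<t}\Big(\int_{A_s}g^2-2\sum_{x\in X_s}g(x)\Big).$$
Write $\|h\|_{(t)}^2=\int e_th^2$ and $D_t(h)=\sum_{s<t}\big(\sum_{x\in X_s}h(x)-\int_{A_s}h\lambda\big)$. Then
$$Q_t(g)-Q_t(\lambda)=\|g-\lambda\|_{(t)}^2-2D_t(g-\lambda).$$

Put $J=\log(2|\mathcal G|/\delta)$. Apply (4) and Ville's inequality to each function $\pm(g-\lambda)/(4u)$, and take a union bound. With probability at least $1-\delta$, for all $t$ and $g\in\mathcal G$,
$$|D_t(g-\lambda)|\le\tfrac14\|g-\lambda\|_{(t)}^2+4uJ.$$
On this event, $Q_t(\hat\lambda_t)\le Q_t(g^*)$ implies $\|\hat\lambda_t-\lambda\|_{(t)}^2\le3T\eta^2+32uJ$ for $t\le T$. Since $|\hat\lambda_t-\lambda|\le u$,
$$\int(1+e_t)(\hat\lambda_t-\lambda)^2\le\beta:=u^2+3T\eta^2+32uJ.$$
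Here $\beta\le C(\Gamma_T+\log(1/\delta))$, because $\Gamma_T\ge\log2$. Cauchy–Schwarz gives the lemma. ∎

### B.2. Proof of Lemma 3

**A truncated mixture.** Put $S_t=\sum_{s<t}(y_s-\lambda(A_s))\varphi_{A_s}$. Let $E\subset\mathcal H_k$ be finite-dimensional, and let $U_t$ be the compression of $V_t$ to $E$. For $\xi\sim\mathcal N(0,\rho^{-1}I_E)$, define
$$\mathcal M_t=\mathbb E_\xi\Big[\mathbf 1\{\|\xi\|_2\le1\}\exp\Big(\langle\xi,S_t\rangle-u\sum_{s<t}\xi(A_s)^2\Big)\Big].$$
The truncation ensures $|\xi(A_s)|\le1$. By (4) with the constant function $h=\xi(A_s)$, the process $\mathcal M_t$ is a supermartingale with $\mathcal M_1\le1$.

Take $f\in E$ with $\|f\|_k\le1/2$, so that $\|f\|_2\le1/2$. Substituting $\xi=f+\zeta$ in the Gaussian integral gives
$$\mathcal M_t=\frac{e^{\langle f,S_t\rangle-\|f\|_{V_t}^2/2}}{\sqrt{\det(U_t/\rho)}}\ \mathbb E_{\zeta\sim\mathcal N(0,U_t^{-1})}\Big[\mathbf 1\{\|f+\zeta\|_2\le1\}\,e^{\langle\zeta,S_t-V_tf\rangle}\Big].$$
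Restrict the expectation to the symmetric set $\{\|\zeta\|_2\le1/2\}$. Since $\cosh\ge1$, the expectation is at least the probability of this set. That probability is at least $1/2$ by Markov's inequality, because $\mathbb E\|\zeta\|_2^2\le\operatorname{tr}\Sigma/\rho\le1/8$.

We also have $\det(U_t/\rho)\le\det(V_{T+1}/\rho)$. Ville's inequality and admissibility thus give, with probability at least $1-\delta$,
$$\langle f,S_t\rangle-\tfrac12\|f\|_{V_t}^2\le\rho\quad\text{for all }t\le T\text{ and }f\in E\text{ with }\|f\|_k\le\tfrac12.\tag{5}$$
These events decrease as $E$ increases. Taking increasing subspaces with dense union extends (5) to $E=\mathcal H_k$ with the same probability.

**The width.** If $S_t\ne0$, apply (5) with $f=\frac{\sqrt\rho}2V_t^{-1}S_t/\|S_t\|_{V_t^{-1}}$. This is allowed because $V_t\succeq\rho I$, and it gives $\|S_t\|_{V_t^{-1}}\le\frac94\sqrt\rho$. Since $\hat\lambda_t-\lambda=V_t^{-1}(2uS_t-\rho\lambda)$, we obtain $\|\hat\lambda_t-\lambda\|_{V_t}\le6u\sqrt\rho$. Cauchy–Schwarz gives the stated width.

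**Admissibility.** Let $\rho\ge2u$. Fischer's inequality bounds the determinant of a positive definite block matrix by the product of the determinants of its diagonal blocks. Apply it to $V_{T+1}/\rho$, a finite-rank perturbation of $I$, with the blocks given by $P_N$ and $I-P_N$. Using (1) and $\log\det(I+B)\le\operatorname{tr}B$ on the second block,
$$\log\det(V_{T+1}/\rho)\le N\log(1+T)+2uT\mu_{N+1}/\rho.$$
For the value (2), the last term is at most $\sqrt{2uT\mu_{N+1}}$, so that value is admissible. ∎

## Appendix C. Regret Bounds

### C.1. Proof of Theorem 1

Let $v(A)=\lambda(A)/w(A)$, $v^*=\max v$ and $g=v^*-v$. Sensing $A$ incurs regret $w(A)g(A)\le\kappa g(A)$. Define
$$E_j=\max_A\{|\hat v_j(A)-v(A)|-g(A)/2\}.$$
Then $E_j\ge0$, $E_0\le u$ and $|\max\hat v_j-v^*|\le E_j$. It follows that
$$\tfrac12g-2E_j\le G_j\le\tfrac32g+2E_j.\tag{6}$$

Let $Z_j$ be the variable of Lemma 1 in epoch $j$. Since $w\ge1$, the AM–GM inequality and (6) give
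$$|\hat v_{j+1}-v|\le Z_j\sqrt{1+\frac{G_j}{\varepsilon_j}}\le\frac{\varepsilon_j+G_j}8+\frac{2Z_j^2}{\varepsilon_j}\le\frac{3g}{16}+\frac{E_j}4+\frac{\varepsilon_j}8+\frac{2Z_j^2}{\varepsilon_j}.$$
Lemma 1 applies conditionally on the earlier epochs, so $\mathbb EE_{j+1}\le\frac14\mathbb EE_j+C\varepsilon_j$. With $a_j=n_j\mathbb EE_j$, this becomes
$$a_{j+1}\le\tfrac12a_j+C\Psi(n_j,K).$$

By (6), the design of epoch $j$ satisfies $\mathbb E_\pi g\le2\varepsilon_j+4E_j$. Every epoch begun by round $T$ has $n_j\le T$. Summing the recursion,
$$\mathbb ER_T\le\kappa\sum_{n_j\le T}\big(2\Psi(n_j,K)+4a_j\big)\le C\kappa\Big(1+\sum_{n_j\le T}\Psi(n_j,K)\Big).$$
Finally, $\Psi(n,K)/\sqrt n$ is nondecreasing in $n$ and at least $1$. The last bracket is therefore $O(\Psi(T,K))$. ∎

### C.2. Proof of Theorem 2

First fix the horizon and work on the confidence event. The choice of $A_t$ gives
$$w_t(A_t)\max_A\frac{\lambda(A)}{w_t(A)}\le\hat\lambda_t(A_t)+b_t(A_t)\le\lambda(A_t)+2b_t(A_t).$$
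Hence $R_T\le2\big(T\sum_tb_t(A_t)^2\big)^{1/2}$.

For count-record feedback, the $i$th visit to a point $x$ contributes $1/i$ to $\sum_t\mathbf 1_{A_t}(x)/(1+e_t(x))$. Thus
$$\sum_{t\le T}b_t(A_t)^2=\beta\int\sum_{i=1}^{e_{T+1}(x)}\frac1i\,dx\le\beta L,$$
and $R_T\le2\sqrt{\beta TL}$.

For histogram feedback, put $q_t=2u\|\varphi_{A_t}\|_{V_t^{-1}}^2\le1$. The determinant update formula gives
$$\sum_tq_t\le2\sum_t\log(1+q_t)=2\log\det(V_{T+1}/\rho)\le2\rho.$$
Hence $R_T\le12\rho\sqrt{uT}$. Choose $\rho$ by minimizing (2) over $N$.

For the anytime statement, restart on blocks of length $2^j$, $j\ge0$, with failure probabilities $\delta_j=\delta/((j+1)(j+2))$. These sum to $\delta$. Blocks begun by round $T$ have $2^j\le T$ and $\log(2/\delta_j)\le C\iota$. Each fixed-horizon bound divided by the square root of its horizon is nondecreasing, so the bounds for the blocks sum geometrically.

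The last claim follows from $\Gamma_T\le N\log(2+T)+T\mu_{N+1}$ for every $N$. ∎

## Appendix D. Lower Bounds

Fix $\lambda_0\in\mathcal H_k$ with $\|\lambda_0\|_k\le u/2$ and $l:=\inf\lambda_0>0$. Then $l\le u/2$. From here on, constants may depend on $k$, $\mathcal D$ and $u$.

We use Lyapunov's convexity theorem in the following form. On an atomless finite measure space, for measurable $0\le a\le1$ and finitely many integrable $f_i$, there is a set $A$ with $\int_Af_i=\int af_i$ for every $i$.

**Lemma 4.** *There is $c_1\in(0,1]$ with the following property. For every $N$, there are $L^2$-orthonormal $\psi_1,\dots,\psi_N\in\mathcal H_k$ with*
$$\Big\|\sum_j\theta_j\psi_j\Big\|_k^2\le M|\theta|^2/\mu_{3MN}\quad\text{for all }\theta\in\mathbb R^N,$$
*and for every unit vector $z\in\mathbb R^N$ there is a region $A$ with*
$$|A|=\tfrac12,\qquad\lambda_0(A)=\tfrac12\lambda_0(\mathcal D),\qquad\psi_j(A)=c_1z_j\ \text{ for all }j.$$

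*Proof.* Let $Y=\operatorname{span}\{1,\lambda_0\}$. Its elements are bounded, so the $L^2$-orthogonal projection onto $Y$ has a finite norm $\vartheta$ as an operator on $L^1$.

Take the subspace of dimension $N+2\le3N$ from Assumption 2, and choose orthonormal $\psi_1,\dots,\psi_N$ in it that are orthogonal to $Y$. The norm bound follows from the assumption. For $f=\sum_j\theta_j\psi_j$ and $y\in Y$,
$$|\theta|=\|f\|_2\le M\|f\|_1\le M(1+\vartheta)\|f+y\|_1.$$
Put $c_1=1/(2M(1+\vartheta))$. The functional $f+y\mapsto2c_1\langle z,\theta\rangle$ then has norm at most $1$ on a subspace of $L^1$. By Hahn–Banach, it is integration against some $g$ with $|g|\le1$. Apply Lyapunov's theorem with $a=(1+g)/2$ to the functions $1,\lambda_0,\psi_1,\dots,\psi_N$, and recall that $\int\psi_j=0$. ∎

**Lemma 5.** *Let $n\ge1$ and $q\ge2$ be integers with $q^n\le K$, and put $N=nq$. Then*
$$R_C^*(T,K)\ge c\min\{\sqrt{Tn},\,T\sqrt{\mu_{3MN}}\},\qquad R_H^*(T,K)\ge c\min\{\sqrt{TNn},\,T\sqrt{\mu_{3MN}}\}.$$

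*Proof.* Index the functions of Lemma 4 by $(i,j)\in[n]\times[q]$. For $\sigma\in[q]^n$, let $A_\sigma$ be the region for $z_{ij}=\mathbf 1\{\sigma_i=j\}/\sqrt n$. For $\tau\in[q]^n$, let
$$\lambda_\tau=\lambda_0+a\sum_i\psi_{i\tau_i},\qquad a^2=\min\Big\{\frac{l\chi}{16T},\ \frac{l^2\mu_{3MN}}{4Mn}\Big\},$$
where $\chi=1$ for count-record feedback and $\chi=N$ for histogram feedback.

The perturbation has RKHS norm at most $l/2$, and hence supremum norm at most $l/2$. So $\lambda_\tau\in\mathcal F$ and $\lambda_\tau\ge l/2$. The same holds if one term of the sum is deleted. Sensing $A_\sigma$ under $\lambda_\tau$ incurs regret
$$\frac{c_1a}{\sqrt n}\,\#\{i:\sigma_i\ne\tau_i\}.$$

Fix an algorithm, an index $i$, and all coordinates of $\tau$ except the $i$th. Let $\mathbb P_j$ be the law of the history when $\tau_i=j$, and let $\mathbb P_0$ be its law when term $i$ is deleted. Let $T_j$ count the rounds with $\sigma_i=j$.

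Poisson variables with means $x$ and $y$ have relative entropy at most $(x-y)^2/y$. Poisson processes with intensities $f$ and $g$ have relative entropy at most $\int(f-g)^2/g$. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\begin{cases}2a^2T/l&\text{with count-record feedback},\\ 2c_1^2a^2\,\mathbb E_0T_j/(l\,n)&\text{with histogram feedback}.\end{cases}$$
In both cases the average over $j\in[q]$ is at most $1/8$. By Pinsker's and Jensen's inequalities,
$$\frac1q\sum_j\mathbb E_jT_j\le\frac Tq+\frac T4\le\frac{3T}4.$$
Averaging over the other coordinates and summing over $i$, the regret under a uniformly random $\tau$ is at least $c_1a\sqrt n\,T/4$. Substituting $a$ proves both bounds. ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 1, since $\Psi(T,K)$ is nondecreasing in $K$.

Let $\alpha_N$ denote the first term in the definition of $\Psi(T,K)$. It is nondecreasing in $N$, with $\alpha_1=\sqrt T$ and $\alpha_{jN}\le j\alpha_N$. Put $\eta_N=T\sqrt{\mu_{6MN}}$, which tends to zero. Let $m^*$ be the least index with $\alpha_{m^*}\ge\eta_{m^*}$, and let $m=\max(1,m^*-1)$. Then
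$$\Psi(T,K)\le\alpha_{6Mm^*}+\eta_{m^*}\le2(6M+1)\alpha_m.$$
Moreover $\eta_m\ge\sqrt{\mu_{6M}}\,\alpha_m$. This follows from minimality if $m<m^*$, and directly if $m=m^*=1$. Hence $\min(\alpha_m,\eta_m)\ge c\,\Psi(T,K)$.

We now apply Lemma 5. In each case $nq\le2m$, so the second term of its minimum is at least $\eta_m$.

- *Count-record.* Take $q=2$ and $n=\min(m,\lfloor\ell\rfloor)$. Then $\sqrt{Tn}\ge\alpha_m/\sqrt2$.
- *Histogram, $K=\infty$.* Take $q=2$ and $n=m$. Then $\sqrt{TNn}\ge\alpha_m$.
- *Histogram, $T\le K<\infty$.* Here $m\le T$, because $\alpha_T\ge T\ge\eta_T$. Take $n=\min(m,\lfloor\log K/\log T\rfloor)$ and $q=\max(2,\lceil m/n\rceil)$. Then $q^n\le T^n\le K$ and $m\le nq\le2m$. Also $n\ge\min(m,\ell)/(2\log_2T)$, so $\sqrt{TNn}\ge\alpha_m/\sqrt{2\log_2T}$. ∎

## Appendix E. Applications: Proof of Proposition 1 and the Rates

We use the Dvoretzky–Milman theorem (Figiel et al., 1977). Suppose that a norm on $\mathbb R^J$ satisfies $\|\theta\|\le|\theta|$ and $\mathbb E\|g\|\ge\eta\sqrt J$ for a standard Gaussian vector $g$. Then $\|\theta\|\ge c\eta|\theta|$ on a subspace of dimension at least $\lfloor c\eta^2J\rfloor$, where $c>0$ is universal.

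If $\psi_1,\dots,\psi_J$ are $L^2$-orthonormal with $\|\psi_j\|_1\ge\eta$, then
$$\mathbb E\Big\|\sum_jg_j\psi_j\Big\|_1=\sqrt{\tfrac2\pi}\int\Big(\sum_j\psi_j^2\Big)^{1/2}\ge\sqrt{\tfrac2\pi}\,\eta\sqrt J.$$
Their span thus has a subspace of proportional dimension on which the $L^1$ and $L^2$ norms are equivalent. This property survives multiplication by a fixed function bounded above and away from zero. It therefore suffices to find such spans, with $J$ within a constant factor of any prescribed size, on which $\mu_{M'J}\|f\|_k^2\le C\|f\|_2^2$ for a fixed integer $M'$.

**Bounded eigenfunctions.** Take the first $J$ eigenfunctions. They satisfy $\|\psi_j\|_1\ge1/\|\psi_j\|_\infty$, and $\mu_J\|f\|_k^2\le\|f\|_2^2$ on their span.

**Matérn.** The RKHS is the Sobolev space $H^s([0,1]^d)$ with $s=\nu+d/2$, with equivalent norms (Kanagawa et al., 2018). It contains the constants. The approximation numbers of the embedding $H^s\to L^2$ give $\mu_j\asymp j^{-2s/d}$ (Edmunds and Triebel, 1996).

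Take the trigonometric polynomials with frequencies at most $r$ in each coordinate. They have a uniformly bounded orthonormal basis of size $J=(2r+1)^d$ and satisfy $\|f\|_k\le Cr^s\|f\|_2$, as required.

Balancing $TN^{-s/d}$ against $\sqrt{NT}$ gives $N\asymp T^{d/(2\nu+2d)}$. Balancing it against $N\sqrt T$ gives $N\asymp T^{d/(2\nu+3d)}$. These yield the table entries. The first choice also yields the histogram bound stated after the table.

**Squared exponential.** Let $h$ be the lengthscale and put $\omega(x)=e^{-|x|^2/(2h^2)}=k(0,x)$. This function lies in $\mathcal H_k$ and has positive infimum on the cube. We have
$$k(x,y)=\omega(x)\omega(y)\sum_{\alpha\in\mathbb N_0^d}\frac{x^\alpha y^\alpha}{h^{2|\alpha|}\alpha!},\qquad \Big\|\omega\sum_\alpha p_\alpha x^\alpha\Big\|_k^2\le\sum_\alpha h^{2|\alpha|}\alpha!\,p_\alpha^2.$$

Let $\mathcal P_r$ be the polynomials of degree less than $r$ in each variable. Products of the orthonormal Legendre polynomials $L_j$ on $[0,1]$ form a basis of size $J=r^d$. Bernstein's inequality $|L_j(x)|\le C(x(1-x))^{-1/4}$ (Szegő, 1975) bounds their $L^3$ norms uniformly. Hölder's inequality then gives $\|L_j\|_1\ge\|L_j\|_3^{-3}\ge c$.

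The coefficients of $L_j$ have absolute values $\sqrt{2j+1}\binom ji\binom{j+i}i$, whose sum is at most $\sqrt{2j+1}\,8^j$. Hence every $P\in\mathcal P_r$ has $\sum_\alpha|p_\alpha|\le C^r\|P\|_2$, and
$$\|f\|_k^2\le e^{Cr\log(2r)}\|f\|_2^2\qquad\text{for }f\in\omega\mathcal P_r.\tag{7}$$
By the min–max principle, $\mu_{r^d}\ge e^{-Cr\log(2r)}$. Removing the $r^d$ terms with $\max_i\alpha_i<r$ from the kernel and taking the trace of the remainder gives
$$\mu_{r^d+1}\le\sum_{\max_i\alpha_i\ge r}\frac1{h^{2|\alpha|}\alpha!}\le Ce^{-cr\log(2r)}.$$
Apply this bound at a sufficiently large fixed multiple of $r$ and combine it with (7). This gives $\mu_{M'J}\|f\|_k^2\le C\|f\|_2^2$ on $\omega\mathcal P_r$, as required.

Finally, for large $T$ the two eigenvalue bounds show that $\mu_{N+1}\le1/T$ when $N\ge C\Lambda^d$, and that $\mu_{N+1}\ge T^{-1/2}$ when $N\le c\Lambda^d$. Therefore $\Psi_C(T,\infty)\asymp\sqrt{\Lambda^dT}$ and $\Psi_H(T,\infty)\asymp\Lambda^d\sqrt T$. ∎
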